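\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Number of Likelihood Ratios of the Synthetic Channels in Polar Codes over Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The synthetic channels of a polar code have very large output alphabets, but many outputs share a likelihood ratio. For an underlying channel equivalent to a random switching of $n+1$ binary symmetric channels (BSCs), one of them completely noisy, Jiao, Cheng, Tang and Xu bounded the number of BSCs in each synthetic channel by a polynomial in $n$. This paper gives a short proof of their bound. The bound is obtained as a product of three elementary counts, with the same leading term and with all lower terms explicit, and no expansion of a synthetic channel is needed. When the $n+1$ BSCs are pairwise inequivalent and have positive weights, their lower bound on the average number of outputs sharing a likelihood ratio follows. If the average is taken over the outputs, it holds for all large $n$. If it is taken over the likelihood ratios, it holds up to a factor $1-O(1/n)$ at fixed code length, and an example shows that this factor cannot be replaced by 1.
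\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:} Polar code; synthetic channel; likelihood ratio; random switching channel; permutation group}

\section{Introduction}

Arikan's polar codes \cite{Arikan09} are built by applying two channel transformations $A_0$ and $A_1$ repeatedly to a binary-input discrete memoryless channel (BIDMC) $W$. After $k$ steps there are $N=2^k$ synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^k$. Their output alphabets grow exponentially with $N$, which is the obstacle to exact density evolution \cite{Tanaka09} and the reason for the approximations in \cite{Vardy13}. Outputs with equal likelihood ratios can be merged without loss, so it is natural to ask how many remain after merging.

For symmetric $W$, Arikan \cite[Section VI]{Arikan09} grouped the outputs into classes by means of the channel symmetry. Wang and Li \cite{Wang15} used permutations of the received symbols as well, and counted multisets to bound the number of classes for certain indices $\alpha$. The effect of $A_0$ and $A_1$ on mixtures of binary symmetric channels (BSCs) is described in \cite{Dumer17}, \cite{Goela18}, and analytic expressions for the Bhattacharyya parameters are developed in \cite{Xu26}.

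The closest work is that of Jiao, Cheng, Tang and Xu \cite{Jiao25} (see also its later version \cite{Jiao25b}). Let $W$ be equivalent to a random switching channel (RSC) of $n+1$ inequivalent BSCs, one of them completely noisy. Theorem~10 of \cite{Jiao25} states that, for every $\alpha$, the number of BSCs needed to represent $A_\alpha(W)$ satisfies
\begin{equation}\label{target}
\phi(A_\alpha(W))\leq\frac{2^{b(\alpha)}(2n)^{N}}{\varphi(\alpha)}+g_\alpha(n),
\end{equation}
where $g_\alpha$ is a polynomial of degree less than $N$, and the integers $b(\alpha)$, $\varphi(\alpha)$ are recalled in Section~\ref{sec4}. It concludes that, for large $n$, on average at least $\varphi(\alpha)/2$ outputs share a likelihood ratio. The proof develops a calculus of crossover probabilities, expands the $m$-fold transformations $\Delta_m(W)$ and $\nabla_m(W)$ with their exact weights, counts the terms of each expansion, and composes the resulting estimates by induction.

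In this paper we prove (\ref{target}) by a single count, which gives
\begin{equation}\label{count}
\phi(A_\alpha(W))\leq\binom{n+N}{N}\cdot\frac{N!}{|\Gamma_\alpha|}\cdot 2^{b(\alpha)}.
\end{equation}
The first factor chooses the multiset of $N$ BSCs that are used. The second places them on the $N$ copies of $W$, up to a group $\Gamma_\alpha$ of $\varphi(\alpha)/2^N$ permutations that have no effect. The third makes one binary choice at each occurrence of $A_1$. No weight or crossover probability of a synthetic channel is computed, and no error term is carried through an induction.

The ingredients are classical. The two products used below are the check-node and variable-node rules \cite{Urbanke08}, the tree form of a synthetic channel is that of \cite{Arikan09}, \cite{Tanaka09}, and counting labelled trees modulo their symmetries goes back to P\'olya \cite{Polya37}. Our contribution is to recognize $\varphi(\alpha)/2^N$ as the order of such a symmetry group and to deduce (\ref{count}). Everything that we use is proved here.

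The rest of the paper has four sections. Section~\ref{sec2} fixes the terminology for BIDMCs. Section~\ref{sec3} writes the Arikan transformations as products of vectors. Section~\ref{sec4} proves (\ref{target}) and then treats the average, where the wording of \cite{Jiao25} needs a small correction. It also recovers the expansions of $\Delta_m(W)$ and $\nabla_m(W)$, which the main proof does not use. Section~\ref{sec5} concludes.

\section{Binary-Input Discrete Memoryless Channels}\label{sec2}

We follow the notation of \cite{Jiao25}. In particular, $[n]=\{0,\ldots,n-1\}$ and $\overline{\varepsilon}=1-\varepsilon$.

The \emph{vector} of an output $y$ of a BIDMC $V$ is $(V(y|0),V(y|1))$. An output with vector $(0,0)$ never occurs and has no likelihood ratio. Two other outputs have the same likelihood ratio exactly when their vectors are proportional. To \emph{merge} such outputs is to replace them by one output whose vector is the sum of theirs. The \emph{likelihood ratio profile} $P_V$ is defined by writing the sum of the vectors of all outputs with ratio $\overline{\varepsilon}/\varepsilon$ as $2P_V(\varepsilon)(\overline{\varepsilon},\varepsilon)$. Two channels are \emph{equivalent}, $V\cong V'$, if $P_V=P_{V'}$, that is, if they have the same vectors after all possible merging. We call $V$ \emph{symmetric} if $P_V(\varepsilon)=P_V(\overline{\varepsilon})$ for all $\varepsilon\in[0,1]$.

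For a probability vector $(q_j)$, the RSC $\sum_jq_j\mathrm{B}(\varepsilon_j)$ has two outputs for each $j$, with vectors $q_j(\overline{\varepsilon_j},\varepsilon_j)$ and $q_j(\varepsilon_j,\overline{\varepsilon_j})$. A symmetric channel $V$ is equivalent to such an RSC, and the least possible number of BSCs in it is
\[
\phi(V)=|\{\varepsilon\in[0,1/2]:P_V(\varepsilon)>0\}|.
\]

For $v=(p,p')$ let $v^*=(p',p)$, and call $\langle v\rangle=\{v,v^*\}$ a \emph{pair}, even if $v=v^*$. A finite union $S$ of pairs is said to be \emph{closed}, and $\|S\|$ denotes the number of pairs in it. Let $S(V)$ be the set of the vectors of $V$. Each pair accounts for at most one $\varepsilon\in[0,1/2]$, so
\begin{equation}\label{phi}
\phi(V)\leq\|S(V)\|\quad\text{if $V$ is symmetric and $S(V)$ is closed.}
\end{equation}

\section{Arikan Transformations of BIDMCs}\label{sec3}

For BIDMCs $V_0,V_1$, the channels $A_0(V_0,V_1):u_0\mapsto(y_0,y_1)$ and $A_1(V_0,V_1):u_1\mapsto(y_0,y_1,u_0)$ have the transition probabilities
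\[
\frac12\sum_{u_1\in\mathbb{F}_2}V_0(y_0|u_0+u_1)V_1(y_1|u_1)
\quad\text{and}\quad
\frac12V_0(y_0|u_0+u_1)V_1(y_1|u_1),
\]
respectively. We write $A_a(V)=A_a(V,V)$. Define two products on $\mathbb{R}^2$ by
\[
(p,p')\circ_0(r,r')=\tfrac12(pr+p'r',\,pr'+p'r),\qquad
(p,p')\circ_1(r,r')=\tfrac12(pr,\,p'r').
\]
If $y_0,y_1$ have vectors $v,w$, then the new outputs have the vectors
\begin{equation}\label{rule}
(y_0,y_1):\ v\circ_0w,\qquad (y_0,y_1,0):\ v\circ_1w,\qquad (y_0,y_1,1):\ v^*\circ_1w.
\end{equation}
Up to the factor $1/2$, the products are the convolution and the pointwise product of functions on $\mathbb{F}_2$. Hence each is bilinear, commutative and associative. Moreover,
\begin{equation}\label{star}
(v\circ_0w)^*=v^*\circ_0w=v\circ_0w^*,\qquad (v\circ_1w)^*=v^*\circ_1w^*.
\end{equation}

The first lemma is standard (cf. \cite{Arikan09}, \cite{Vardy13}).

\begin{lemma}\label{lem1}
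The transformations $A_0$ and $A_1$ preserve equivalence and symmetry.
\end{lemma}
\begin{proof}
By (\ref{rule}) and bilinearity, merging outputs of $V_0$ or $V_1$ only merges outputs of $A_a(V_0,V_1)$ with proportional vectors. So equivalence is preserved. If $V_0,V_1$ are symmetric, we may therefore take them to be RSCs of BSCs. Each then has an involution $y\mapsto y^*$ of its outputs that swaps the coordinates of the vectors. By (\ref{star}), the maps $(y_0,y_1)\mapsto(y_0^*,y_1)$ and $(y_0,y_1,u_0)\mapsto(y_0^*,y_1^*,u_0)$ are involutions of the same kind, so both new channels are symmetric.
\end{proof}

For sets of vectors, put $S\circ_aT=\{v\circ_aw:v\in S,\,w\in T\}$. These products are again commutative and associative, and they distribute over unions. From (\ref{rule}) we read off
\begin{equation}\label{square}
S(A_a(V))=S(V)\circ_aS(V)\quad\text{if $S(V)$ is closed.}
\end{equation}

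\begin{lemma}\label{lem2}
If $S,T$ are closed and $a\in\{0,1\}$, then $S\circ_aT$ is closed and
$\|S\circ_aT\|\leq2^a\|S\|\,\|T\|$.
\end{lemma}
\begin{proof}
By distributivity it suffices to multiply two pairs, and (\ref{star}) gives
\[
\langle v\rangle\circ_0\langle w\rangle=\langle v\circ_0w\rangle,\qquad
\langle v\rangle\circ_1\langle w\rangle=\langle v\circ_1w\rangle\cup\langle v^*\circ_1w\rangle.\qedhere
\]
\end{proof}

\section{Synthetic Channels in Polar Codes}\label{sec4}

Throughout this section, $\alpha\in\{0,1\}^k$ and $N=2^k$. With $\emptyset$ denoting the empty word, put $A_\emptyset(W)=W$ and $A_{\alpha a}(W)=A_a(A_\alpha(W))$. Let $b(\alpha)$ be the integer with binary expansion $\alpha$, so that $b(\emptyset)=0$ and $b(\alpha a)=2b(\alpha)+a$. The number $\varphi(\alpha)$ of \cite{Jiao25} is determined by
\begin{equation}\label{varphi}
\varphi(\emptyset)=2,\qquad\varphi(\beta a^l)=(2^l)!\,\varphi(\beta)^{2^l},
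\end{equation}
where $l\geq1$ and the possibly empty word $\beta$ does not end in the digit $a$.

\subsection{Number of BSCs in Arikan Transformations}

Define an expression $F_\alpha$ in $N$ sets of vectors by $F_\emptyset(S_0)=S_0$ and
\[
F_{\alpha a}(S_0,\ldots,S_{2N-1})=F_\alpha(S_0,\ldots,S_{N-1})\circ_aF_\alpha(S_N,\ldots,S_{2N-1}).
\]
Every argument occurs exactly once in $F_\alpha$. The symbol $\circ_1$ occurs $b(\alpha)$ times, since the number of its occurrences obeys the recursion for $b$.

\begin{lemma}\label{lem3}
The value of $F_\alpha$ is invariant under a group $\Gamma_\alpha$ of $\varphi(\alpha)/2^N$ permutations of its arguments.
\end{lemma}
\begin{proof}
Let $\Gamma_\emptyset$ be trivial. For $\alpha=\beta a^l$ as in (\ref{varphi}), the expression $F_\alpha$ is the $\circ_a$-product of $m=2^l$ copies of $F_\beta$, evaluated on $m$ consecutive blocks of arguments. As $\circ_a$ is commutative and associative, we may permute the blocks arbitrarily. We may also apply an element of $\Gamma_\beta$ inside each block. These permutations form a group $\Gamma_\alpha$ of order
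\[
m!\,|\Gamma_\beta|^m=m!\,\big(\varphi(\beta)/2^{N/m}\big)^m=\varphi(\alpha)/2^N.\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $W\cong\sum_{j\in[n+1]}q_j\mathrm{B}(\varepsilon_j)$, with arbitrary $\varepsilon_j\in[0,1]$. For every $\alpha\in\{0,1\}^k$, the channel $A_\alpha(W)$ is symmetric and
\begin{equation}\label{bound}
\phi(A_\alpha(W))\leq h_\alpha(n):=\frac{2^{b(\alpha)}}{\varphi(\alpha)}\prod_{i=1}^N(2n+2i).
\end{equation}
In particular, (\ref{target}) holds with $g_\alpha(n)=h_\alpha(n)-2^{b(\alpha)}(2n)^N/\varphi(\alpha)$, a polynomial of degree at most $N-1$ that depends only on $\alpha$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem1}, $A_\alpha(W)$ is symmetric, and we may assume that $W$ is the given RSC itself. Then $S=S(W)$ is a union of pairs $T_0,\ldots,T_n$. By (\ref{square}), Lemma~\ref{lem2} and distributivity,
\[
S(A_\alpha(W))=F_\alpha(S,\ldots,S)=\bigcup_{(j_0,\ldots,j_{N-1})\in[n+1]^N}F_\alpha(T_{j_0},\ldots,T_{j_{N-1}}).
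\]
We count the pairs in this union.
\begin{enumerate}
\item Every index sequence is a rearrangement of one of the $\binom{n+N}{N}$ nondecreasing sequences in $[n+1]^N$.
\item Fix a nondecreasing sequence $(j_0,\ldots,j_{N-1})$. For a permutation $\pi$ of $[N]$, the set $F_\alpha(T_{j_{\pi(0)}},\ldots,T_{j_{\pi(N-1)}})$ depends only on the coset $\pi\Gamma_\alpha$, by Lemma~\ref{lem3}. So the rearrangements give at most $N!/|\Gamma_\alpha|$ different sets.
\item Each of these sets consists of at most $2^{b(\alpha)}$ pairs, by Lemma~\ref{lem2}.
\end{enumerate}
With (\ref{phi}) this gives (\ref{count}), which is (\ref{bound}) because $|\Gamma_\alpha|=\varphi(\alpha)/2^N$.
\end{proof}

\subsection{Number of Outputs with the Same Likelihood Ratio}

Assume now that $W$ has a finite output alphabet, and disregard the outputs of $A_\alpha(W)$ that never occur. The remaining $M$ outputs fall into $K$ classes of equal likelihood ratio, of sizes $M_1,\ldots,M_K$. The size of a class can be averaged over the classes or over the outputs, which gives
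\[
\mu=\frac MK\qquad\text{and}\qquad\nu=\frac1M\sum_{i=1}^KM_i^2,
\]
respectively. We treat both.

\begin{corollary}\label{average}
Let $W\cong\sum_{j\in[n+1]}q_j\mathrm{B}(\varepsilon_j)$ have a finite output alphabet, where $n\geq1$, all $q_j>0$ and $0\leq\varepsilon_0<\cdots<\varepsilon_n=1/2$.
\begin{enumerate}
\item For every such $n$,
\begin{equation}\label{mu}
\mu\geq\frac{\varphi(\alpha)}2\Big(1-\frac{N(N+2)}{2n+2}\Big).
\end{equation}
\item If $n$ exceeds a threshold depending only on $\alpha$, then $\nu\geq\varphi(\alpha)/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
1. Call an output \emph{positive} if both coordinates of its vector are positive. The channel $W$ has at least $2n-1$ positive outputs. By (\ref{rule}), $r$ positive outputs of $V$ yield $2^ar^2$ positive outputs of $A_a(V)$. Hence $M\geq2^{b(\alpha)}(2n-1)^N$. Since $K\leq2\phi(A_\alpha(W))\leq2h_\alpha(n)$, we get
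\[
\mu\geq\frac{\varphi(\alpha)}2\prod_{i=1}^N\Big(1-\frac{2i+1}{2n+2i}\Big)
\geq\frac{\varphi(\alpha)}2\Big(1-\sum_{i=1}^N\frac{2i+1}{2n+2}\Big),
\]
which is (\ref{mu}).

2. We have $\nu=\mu+\frac1M\sum_i(M_i-\mu)^2$, so we may assume $\mu<\varphi(\alpha)/2$. Then $k\geq1$ and $M=\mu K\leq\varphi(\alpha)h_\alpha(n)$. Write $\alpha=\beta a$ and $V=A_\beta(W)$. The channel $V$ has at least $(2n-1)^{N/2}$ positive outputs $y$. It also has an output $e$ of ratio 1, because $W$ has one and (\ref{rule}) preserves this property. All the outputs $(y,e)$ if $a=0$, or $(y,y,1)$ if $a=1$, have ratio 1. Thus, for large $n$,
\[
\nu\geq\mu+\frac{\big((2n-1)^{N/2}-\varphi(\alpha)/2\big)^2}{\varphi(\alpha)h_\alpha(n)}.
\]
As $n\to\infty$, the fraction tends to $2^{-b(\alpha)}>0$ and the right side of (\ref{mu}) tends to $\varphi(\alpha)/2$. Both depend only on $n$ and $\alpha$, so the claim follows.
\end{proof}

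The argument in \cite{Jiao25} compares leading terms of $M$ and of a bound for $K$. What it establishes is $\mu\geq\varphi(\alpha)/2-o(1)$, of which (\ref{mu}) is an explicit form. The error term cannot be deleted. Indeed, the \emph{bias} $(p-p')/(p+p')$ of a vector $(p,p')$ is in one-to-one correspondence with its likelihood ratio, and it is multiplicative under $\circ_0$. Let $W$ have $2n+1$ outputs, with biases $0$ and $\pm1/\ell$, where $\ell$ runs over the first $n$ primes. Then $A_0(W)$ has $(2n+1)^2$ outputs and exactly $n^2+n+1$ biases, so for every $n$
\[
\mu=4-\frac3{n^2+n+1}<4=\frac{\varphi(0)}2.
\]
Thus the last sentence of \cite[Theorem~10]{Jiao25} holds literally for $\nu$, and must be read asymptotically for $\mu$.

\subsection{Arikan Transformations $\Delta_m(W)$ and $\nabla_m(W)$}

Nothing above depends on this subsection. It shows that the expansions in \cite[Theorems~7 and~8]{Jiao25}, which we have bypassed, also follow quickly from (\ref{rule}). Put $\Delta_1(W)=\nabla_1(W)=W$ and
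\[
\Delta_{m+1}(W)=A_0(\Delta_m(W),W),\qquad\nabla_{m+1}(W)=A_1(\nabla_m(W),W).
\]
Below, $s$ is a nonnegative integer, $c,d$ are vectors of nonnegative integers indexed by $[n]$, products run over $i\in[n]$, and $|z|=\sum_i|z_i|$.

\begin{theorem}
Let $W\cong\sum_{j\in[n+1]}q_j\mathrm{B}(\varepsilon_j)$ with all $\varepsilon_j\in(0,1)$ and $\varepsilon_n=1/2$, where $q_n=0$ is allowed. For $m\geq1$,
\begin{align}
\Delta_m(W)&\cong(1-\overline{q_n}^{\,m})\mathrm{B}(1/2)+\sum_{|c|=m}\binom mc\Big(\prod q_i^{c_i}\Big)\mathrm{B}(\delta_c),\label{delta}\\
\nabla_m(W)&\cong\sum_{s+|c|+|d|=m}\binom m{s,c,d}q_n^s\Big(\prod(q_i\overline{\varepsilon_i})^{c_i}(q_i\varepsilon_i)^{d_i}\Big)\mathrm{B}(\eta_{c-d}),\label{nabla}
\end{align}
where $1-2\delta_c=\prod(1-2\varepsilon_i)^{c_i}$ and $\overline{\eta_z}/\eta_z=\prod(\overline{\varepsilon_i}/\varepsilon_i)^{z_i}$. Hence
\[
\phi(\Delta_m(W))\leq1+\binom{m+n-1}m,\qquad
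\phi(\nabla_m(W))\leq1+\sum_{\omega=1}^m2^{\omega-1}\binom n\omega\binom m\omega.
\]
If $q_n=0$, the term $1$ may be dropped from the first bound, and $\binom m\omega$ may be replaced by $\sum_{0\leq2r\leq m-\omega}\binom{m-2r-1}{\omega-1}$ in the second.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem1}, all these channels are symmetric, and at each step we may replace a channel by an equivalent RSC of BSCs. The weight of $\mathrm{B}(\varepsilon)$, $\varepsilon\leq1/2$, in a symmetric channel is the probability that the absolute bias of the output is $1-2\varepsilon$. This probability is the same for a uniform input and for the input 0.

Both the bias and the probability $(p+p')/2$ are multiplicative under $\circ_0$. So the bias of $\Delta_m(W)$ is a product of $m$ independent biases of $W$, and the multinomial theorem gives (\ref{delta}). Counting its terms gives the bounds for $\Delta_m(W)$.

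Under $A_1$, the outputs $(y_0,y_1,0)$ and $(y_0^*,y_1,1)$ merge into one output whose vector is the pointwise product of those of $y_0$ and $y_1$. So $\nabla_m(W)$ is equivalent to sending one bit through $m$ independent copies of $W$. Send 0, and suppose that $\mathrm{B}(\varepsilon_i)$, $i\in[n]$, is used $c_i$ times without error and $d_i$ times with error. The likelihood ratio is then $\overline{\eta_z}/\eta_z$ with $z=c-d$, and the multinomial theorem gives (\ref{nabla}).

Finally, $z$ and $-z$ give equivalent BSCs. There are $2^\omega\binom n\omega\binom{t-1}{\omega-1}$ vectors $z\in\mathbb{Z}^n$ with $\omega\geq1$ nonzero entries and $|z|=t$. We sum over $\omega\leq t\leq m$, where $t\equiv m\pmod2$ if $q_n=0$, and add 1 for $z=0$. This gives the bounds for $\nabla_m(W)$.
\end{proof}

The form of (\ref{nabla}) printed in \cite{Jiao25} is obtained by putting $a_i=|c_i-d_i|$ and $b_i=\min\{c_i,d_i\}$, and averaging the weights of the terms $(c,d)$ and $(d,c)$.

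\section{Conclusions}\label{sec5}

For an underlying channel equivalent to an RSC of $n+1$ BSCs, the bound of Jiao, Cheng, Tang and Xu follows from two properties of the Arikan transformations. Each of them is a commutative and associative product on closed sets of vectors, and $A_a$ turns two pairs into at most $2^a$ pairs. The first property accounts for $\varphi(\alpha)$ and the second for $2^{b(\alpha)}$. The resulting bound (\ref{bound}) is explicit for all $n$ and $\alpha$. Comparing it with the size of the output alphabet gives the estimates of Corollary~\ref{average} for the average number of outputs sharing a likelihood ratio.

\end{document}
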